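# Turning presence-only data into presence-absence data

Claude

*Autonomous unpublished manuscript*

SUMMARY: We ask when background sites can be labeled so that the labeled sample is close in total variation to a real presence-absence survey. Every test, interval or validation procedure for surveys then keeps its error probabilities, up to that distance. We assume random sampling, known prevalence $\pi$ and bounded log odds. The distribution of the $d$ covariates is unknown and need not have a density. When the log odds has Hölder smoothness $s>d/2$, we show that $n_p$ presences and $n_u$ background sites asymptotically yield a survey of $m$ sites if the probability of presence stays below
$$(1-\pi m/n_p)(1-m/n_u),$$
with both factors positive. On non-atomic landscapes this threshold is sharp: beyond it, every method has worst-case error tending to one. The sufficient condition also covers smooth additive models in any fixed dimension. For $s<d/2$ and $n_p=n_u=n$, the best worst-case error has exact order $\min(1,m^{1/2}n^{-s/d})$. For boosted trees of bounded depth and total weight, in fixed dimension, the conversion costs at most a power of $\log n$ in sample size.

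KEY WORDS: Presence-only data; Pseudo-absences; Positive and unlabeled data; Le Cam deficiency; Boosted trees

## 1. Introduction

Most statistical tools for species distributions are designed for surveys, in which each sampled site is marked present or absent. The data at hand are often a list of presences and a background sample of unknown status. Ecologists have therefore tried to construct the missing absences, and there is a large empirical literature on where to place these *pseudo-absences* and how many to use (Engler, Guisan and Rechsteiner, 2004; Barbet-Massin et al., 2012).

Ward et al. (2009) gave this practice a likelihood basis. With prevalence known, their EM algorithm imputes the background labels and passes them to an existing logistic fitting routine. The imputed data are not a survey, however, and cannot be given to an arbitrary test or confidence procedure. Ward et al. also point out that models are hard to assess when no real absences are available for validation.

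Other work has concentrated on particular estimators. Examples are parametric likelihood (Lancaster and Imbens, 1996), point process models (Warton and Shepherd, 2010; Fithian and Hastie, 2013), sparse logistic regression (Song and Raskutti, 2020) and additive density ratios (Sang et al., 2025). Niu et al. (2016) compare upper bounds on classification risk with and without absences. We know of no earlier result that produces data with the distribution of a survey in a nonparametric model, or that determines how large such a survey can be. This paper does both.

Our criterion is the deficiency of Le Cam (1964). For Gaussian shift experiments, exact conversion is governed by the ordering of information matrices (Hansen and Torgersen, 1974). The closest nonparametric results compare regression with Gaussian white noise. They cover generalized linear models in one covariate (Grama and Nussbaum, 1998), multivariate Gaussian regression (Reiß, 2008) and additive regression (Jirak, Meister and Rohde, 2026). A smoothness barrier is familiar in that literature (Brown and Zhang, 1998). Here the output must itself be binary, and nothing is assumed about the covariate distribution. Related simulation problems include Bernoulli factories (Nacu and Peres, 2005), sample amplification (Axelrod et al., 2022) and reductions between location models (Lou, Bresler and Pananjady, 2024).

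We borrow localization by a pilot estimate from Nussbaum (1996). Embedding discrete variables in continuous martingales follows the approach to central limit theorems of Eldan, Mikulincer and Zhai (2020). Our transfer matrix is an approximate form of the factorization of Douglas (1966).

## 2. The labeling problem and the main results

Let the landscape be a probability distribution $F$ on $[0,1]^d$. The probability of presence is $p=e^\eta/(1+e^\eta)$, where $|\eta|\le B$, and the prevalence $\pi=\int p\,dF$ is known. We observe $n_p$ presences drawn from $p\,dF/\pi$ and $n_u$ background sites drawn from $F$, all independently.

A *survey* of size $m$ consists of independent pairs $(u_i,y_i)$ with $u_i\sim F$ and $\mathbb P(y_i=1\mid u_i)=p(u_i)$. Write $Q^m$ for its law. A *conversion* is a randomized rule that maps the presence-only data to $m$ labeled sites. It may use $\pi$ and the model, but not $\eta$ or $F$. Its *error* is the total variation distance between the law of its output and $Q^m$.

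A *feature space* is a separable Hilbert space $\mathcal H$ with a measurable map $\phi:[0,1]^d\to\mathcal H$ such that $\|\phi(x)\|\le1$. A vector $f\in\mathcal H$ represents the function $f(x)=\langle f,\phi(x)\rangle$. For a class of functions, let $h_k$ be the logarithm of its covering number in the uniform norm at radius $2^{-k}$. We call a class of log odds *regular* if it is represented by a relatively compact subset of a feature space and $\sum_k4^{-k}h_k<\infty$.

Let $\|\cdot\|_s$ be the usual Hölder norm, based on derivatives up to order $\lceil s\rceil-1$, and put $\mathcal C^s=\{\eta:\|\eta\|_s\le B\}$. Section 4 shows that $\mathcal C^s$ is regular for $s>d/2$. So are additive models whose components lie in Hölder balls of smoothness above $1/2$.

THEOREM 1: Fix $\pi$. Let $m\to\infty$ with $\pi m/n_p\to\alpha$ and $m/n_u\to\beta$, where $0<\alpha,\beta<\infty$. Put
$$\tau=(1-\alpha)_+(1-\beta)_+.$$

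(a) Let $\mathcal E$ be regular and $0<p^*<\tau$. There are conversions, each labeling $m$ of the background sites, with the following property. For every distribution $F_0$, their error tends to zero uniformly over pairs $(\eta,F)$ of prevalence $\pi$ such that $\eta\in\mathcal E$, $p\le p^*$ $F$-almost everywhere, and $1/2\le dF/dF_0\le2$.

(b) Let $(\eta_0,F_0)$ have prevalence $\pi$, with $F_0$ non-atomic and $\|\eta_0\|_s<\infty$ for some $s>0$. Suppose that $F_0(p_0>\tau)>0$. For any sequence of conversions and any $\varepsilon>0$, the supremum of the error over pairs of prevalence $\pi$ with $\|\eta-\eta_0\|_s<\varepsilon$ and $|dF/dF_0-1|<\varepsilon$ tends to one.

For $s>d/2$ the threshold is thus sharp at every interior point of $\mathcal C^s$, on every non-atomic landscape. When background sites are plentiful, a presence is worth nearly $(1-p_{\max})/\pi$ surveyed sites, where $p_{\max}$ is the highest probability of presence on the landscape.

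The second theorem gives bounds that are uniform over all landscapes. For $D,W\ge1$, let $\mathcal T$ be the class of finite sums $\eta=\sum_kw_kt_k$ with $\sum_k|w_k|\le W$ and $|\eta|\le B$. Each $t_k$ is a tree of depth at most $D$, with splits of the form $x^{(l)}\le c$ and values in $[-1,1]$. The number of trees is unrestricted. Constants $C,c>0$ below may depend on $B,d,s$ and $D$.

THEOREM 2: Let $n_p=n_u=n\ge2$ and $m\ge1$.

(a) There is a conversion whose error, for all $F$ and all $\eta\in\mathcal C^s$, is at most
$$C\sqrt m\times\begin{cases}n^{-1/2},&s>d/2,\\ n^{-1/2}\log n,&s=d/2,\\ n^{-s/d},&s<d/2.\end{cases}$$

(b) There is a conversion whose error, for all $F$ and all $\eta\in\mathcal T$, is at most $CW\sqrt{m/n}\,(\log n)^{D+1/2}$.

(c) If $s<d/2$ and $n\ge C$, every conversion has error at least $c\min(1,\sqrt m\,n^{-s/d})$ for some $\eta\in\mathcal C^s$. This holds even when $\pi=1/2$ and $F$ is known to be uniform.

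### 2.1 *The labeling procedure*

The inputs are a feature space and a pilot estimate $\hat\eta$ with $|\hat\eta|\le B$, both chosen independently of the data used below. We also fix $a,b>0$, $0<\rho<1$ and $T\ge2B+1$. Put $\omega=(1-e^{-T})^{-1}\le2$.

(1) Set aside $m$ background sites $u_i$, called *recipients*.

(2) From the remaining data take a Poisson$(a\pi)$ number of presences and a Poisson$(b)$ number of background sites. List these *donors* in random order as $x_1,\dots,x_N$, with $z_j=1$ for a presence and $z_j=0$ otherwise.

(3) Draw the recipient labels $y$ from $P_0(y\mid z)$, where the reference law $P_0$ is defined below.

If the data run out in step (2), label arbitrarily. We analyze the procedure with an unlimited supply and then add the probability of running out to the error. The donors then form a Poisson process with intensity $(ap+b)\,dF$. Given the sites, the $z_j$ are independent with means $\mu(x_j)$, where $\mu=ap/(ap+b)$. Define $\hat p$ and $\hat\mu$ from $\hat\eta$ in the same way.

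Under $P_0$, let $I$ and $I'$ be independent standard Brownian motions in $\mathbb R^N$ and $\mathbb R^m$. On $[0,T]$ solve
$$
\begin{aligned}
dq_j&=\sqrt{q_j(1-q_j)}\,dI_j,&q_j(0)&=\hat\mu(x_j),\\
dr_i&=\sqrt{r_i(1-r_i)}\,dJ_i,&r_i(0)&=\hat p(u_i),\\
dJ&=G\,dI+(\mathrm{Id}-GG^*)^{1/2}dI'.
\end{aligned}\tag{1}
$$
Given the paths, draw independent Bernoulli variables $z_j$ and $y_i$ with means $q_j(T)$ and $r_i(T)$.

The matrix $G$ carries noise from donors to recipients and depends on the current $(q,r)$. Define $U:\mathcal H\to\mathbb R^N$ and $V:\mathcal H\to\mathbb R^m$ by
$$(Uf)_j=\sqrt{q_j(1-q_j)}\,\{1-\hat p(x_j)\}f(x_j),\qquad (Vf)_i=\omega\sqrt{r_i(1-r_i)}\,f(u_i).$$
With $\Lambda_-\succeq0$ denoting the negative part of a self-adjoint operator $\Lambda$, set
$$A=U^*U,\quad A'=V^*V,\quad\Lambda=\rho A-A',\quad M=\rho A+\Lambda_-+\mathrm{Id},\quad G=\rho VM^{-1}U^*.\tag{2}$$

We call this the *efficient version*. In the *conservative version* we take $a=b$, $\rho=1/2$ and $T=2B+1$. We compute (2) with $V$ replaced by the map $f\mapsto(f(u_i))_i$, and then multiply row $i$ of $G$ by $\omega\sqrt{r_i(1-r_i)}\le1$.

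### 2.2 *A simple example*

An informal calculation explains the threshold. Take $a=n_p/\pi$ and $b=n_u-m$. Consider a small habitat that occupies a fraction $w$ of the landscape and has constant $p$. The donor counts estimate $p$ with variance about $(p/a+p^2/b)/w$, while a survey estimates it with variance about $p(1-p)/(mw)$.

Drawing labels independently from the fitted probability would add these two variances. A successful conversion must instead use the estimation error as part of the survey's own randomness. There is room for this when the first variance is the smaller, that is, when
$$\frac{m(1/a+p/b)}{1-p}<1.\tag{3}$$
Rearranging (3) gives $p<(1-\pi m/n_p)(1-m/n_u)$. The proof must achieve this across the whole landscape at once, when no two sites need have the same $p$.

## 3. Details and development of the procedure

The operator $\Lambda_-$ measures how far the information in the donors falls short of what the recipients require. We first show that its mean is bounded independently of dimension and sample size.

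PROPOSITION 1: Let $\Lambda$ be a random self-adjoint operator of finite rank with $\mathbb E\|\Lambda\|^2<\infty$ and mean $\bar\Lambda\succeq0$. If $\mathbb E(\Lambda-\bar\Lambda)^2\preceq v\bar\Lambda$, then $\mathbb E\Lambda_-\preceq(v/4)\,\mathrm{Id}$.

*Proof.* Let $\Pi$ project onto the span of the eigenvectors of $\Lambda$ with negative eigenvalues, so that $\Pi\Lambda=-\Lambda_-$. The operator $e^{-t\Lambda_-}\Pi e^{-t\bar\Lambda}$ equals $\Pi$ at $t=0$ and tends to zero as $t\to\infty$. Its derivative is $e^{-t\Lambda_-}\Pi(\Lambda-\bar\Lambda)e^{-t\bar\Lambda}$. Hence
$$\Lambda_-^{1/2}f=-\int_0^\infty\Lambda_-^{1/2}e^{-t\Lambda_-}(\Lambda-\bar\Lambda)e^{-t\bar\Lambda}f\,dt.$$
For a unit vector $g$ we have $\int_0^\infty\|\Lambda_-^{1/2}e^{-t\Lambda_-}g\|^2dt\le1/2$. Pairing the display with $g$ and using Cauchy–Schwarz gives
$$\langle f,\Lambda_-f\rangle\le\frac12\int_0^\infty\|(\Lambda-\bar\Lambda)e^{-t\bar\Lambda}f\|^2dt.$$
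The right side has mean at most $(v/2)\int_0^\infty\langle f,\bar\Lambda e^{-2t\bar\Lambda}f\rangle\,dt\le v\|f\|^2/4$. ∎

Now hold the pilot and the feature space fixed. With essential suprema taken under $F$, put
$$\delta=\eta-\hat\eta,\qquad\Delta=\operatorname{ess\,sup}|\delta|,\qquad\lambda=\operatorname{ess\,sup}\frac{m(1/a+p/b)}{1-p}.$$
For $f\in\mathcal H$ let
$$\mathcal R(f)=\|f\|^2+(a+b+m)\int\{(\delta-f)^2+\delta^4\}\,dF.$$

PROPOSITION 2: Let $P^m$ be the law of the labeled recipients, and let $f\in\mathcal H$.

(a) In the efficient version, if $\omega^2e^{7\Delta}\lambda\le\rho^2$, then $\mathrm{KL}(Q^m\|P^m)\le C\mathcal R(f)$.

(b) In the conservative version, if $m\le c_Ba$, then $\mathrm{KL}(P^m\|Q^m)\le C\mathcal R(f)$.

Here $C$ depends only on $B,T$ and $\rho$, and $c_B\in(0,1)$ depends only on $B$.

*Proof. Step 1: the reference law.* In (2) we have $M\succeq\rho A$ and $M\succeq A'$. Thus $VM^{-1/2}$ and $\sqrt\rho\,M^{-1/2}U^*$ are contractions. Also $V-GU=VM^{-1}(\Lambda_-+\mathrm{Id})$ and $M\succeq\Lambda_-+\mathrm{Id}$. It follows that
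$$\|G\|^2\le\rho,\qquad\|(V-GU)f\|^2\le\langle f,(\Lambda_-+\mathrm{Id})f\rangle.\tag{4}$$
In the conservative version, the same argument followed by the row scaling gives (4) for the original $V$. There $\Lambda$ does not depend on $r$.

The coefficients of (1) are bounded. They are locally Lipschitz in the coordinates that lie in $(0,1)$, because $\Lambda\mapsto\Lambda_-$ is Lipschitz in Hilbert–Schmidt norm, $M\succeq\mathrm{Id}$ and $\rho<1$. Freeze each coordinate when it reaches 0 or 1. Solving between these finitely many times gives a strong solution that is measurable in the sites.

By Lévy's characterization, $J$ is a standard Brownian motion under $P_0$. The scalar equations in (1) are Wright–Fisher equations, which have pathwise uniqueness. The $q_j$ are therefore independent of one another, as are the $r_i$. Itô's formula gives
$$\mathbb E_0[r_i(t)\{1-r_i(t)\}]=e^{-t}r_i(0)\{1-r_i(0)\},\tag{5}$$
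and likewise for $q_j$.

*Step 2: the actual law.* Work given the sites, and let subscripts denote values at sites. Put
$$\theta_j=\frac{\mu_j-\hat\mu_j}{\hat\mu_j(1-\hat\mu_j)},\qquad L_j=1+\theta_j(q_j-\hat\mu_j),\qquad\xi_j=\frac{\theta_j\sqrt{q_j(1-q_j)}}{L_j},$$
$$\theta'_i=\frac{\omega(p_i-\hat p_i)}{\hat p_i(1-\hat p_i)},\qquad L'_i=1+\theta'_i(r_i-\hat p_i),\qquad\xi'_i=\frac{\theta'_i\sqrt{r_i(1-r_i)}}{L'_i}.$$
The value $L_j$ lies between $\mu_j/\hat\mu_j$ and $(1-\mu_j)/(1-\hat\mu_j)$. Moreover $\operatorname{logit}\mu-\operatorname{logit}\hat\mu=\log(p/\hat p)$ is at most $|\delta|$ in absolute value. Arguing similarly for $L_i'$, and using $\omega\le2$ and $T\ge2B+1$, we get
$$e^{-|\delta(x_j)|}\le L_j\le e^{|\delta(x_j)|},\qquad\tfrac12e^{-2B}\le L'_i\le e^{2|\delta(u_i)|}.\tag{6}$$
Taylor expansion then gives, with constants depending only on $B$,
$$\theta_j/L_j=(1-\hat p(x_j))\delta(x_j)+O(\delta(x_j)^2),\qquad\theta'_i/L'_i=\omega\delta(u_i)+O(\delta(u_i)^2).\tag{7}$$

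Extend step (3) of the procedure by drawing the paths as well as $y$ from $P_0(\cdot\mid z)$. The resulting law $P$ has density $\prod_j\{1+\theta_j(z_j-\hat\mu_j)\}$ relative to $P_0$. After summing over $z$, the paths have density $\prod_jL_j(T)$, and the $y_i$ remain conditionally independent with means $r_i(T)$. Since $dL_j/L_j=\xi_j\,dI_j$, Girsanov's theorem shows that $(I,I')$ has drift $(\xi,0)$ under $P$.

*Step 3: an ideal law.* Let $\tilde P$ be the law under which $(I,I')$ has the bounded drift $(\xi,\zeta)$, where
$$\zeta=(\mathrm{Id}-GG^*)^{-1/2}(\xi'-G\xi),$$
and $y$ is drawn from $r(T)$ as before. Under $\tilde P$, the process $J$ has drift exactly $\xi'$.

Reweighting $\tilde P$ by $1/\prod_iL'_i(T)$ removes this drift and restores the reference law of $r$. Thus under $\tilde P$ the $r_i$ are independent, with densities $L'_i(T)$ relative to their reference laws. In the same way, under both $P$ and $\tilde P$ the $q_j$ are independent with densities $L_j(T)$.

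By (5), $\operatorname{Var}_0r_i(T)=\hat p_i(1-\hat p_i)/\omega$. Consequently
$$\tilde{\mathbb E}\,r_i(T)=\hat p_i+\theta'_i\operatorname{Var}_0r_i(T)=p_i.$$
Under $\tilde P$ the labeled recipients therefore have exactly the law $Q^m$.

Now average over the sites. Girsanov's theorem and data processing give
$$\mathrm{KL}(Q^m\|P^m)\le\tfrac12\tilde{\mathbb E}\int_0^T\|\zeta\|^2dt,\qquad\mathrm{KL}(P^m\|Q^m)\le\tfrac12\mathbb E\int_0^T\|\zeta\|^2dt.$$
By (4) and (7),
$$\|\zeta\|^2\le C\Big[\langle f,\Lambda_-f\rangle+\|f\|^2+\sum_x\{(\delta-f)^2+\delta^4\}(x)\Big],$$
where the sum runs over donors and recipients. The last two terms have total mean at most $\mathcal R(f)$. It remains to bound the mean of $\Lambda_-$ at a fixed time $t$, under $\tilde P$ in case (a) and under $P$ in case (b).

*Step 4: the shortfall.* In either case $A$ is a sum over a marked Poisson process, and $A'$ is a sum of independent terms. Every summand $Z$ satisfies $0\preceq Z\preceq\mathrm{Id}$, so $Z^2\preceq Z$. Writing bars for means,
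$$\mathbb E(A-\bar A)^2\preceq\bar A,\qquad\mathbb E(A'-\bar A')^2\preceq\bar A'.$$

For $g\in\mathcal H$, (5) and (6) give
$$\langle g,\bar Ag\rangle\ge e^{-t-4\Delta}\int\frac{p(1-p)^2}{1/a+p/b}\,g^2\,dF.$$
Here we used $(ap+b)\mu(1-\mu)=p/(1/a+p/b)$, together with $\hat\mu(1-\hat\mu)\ge e^{-\Delta}\mu(1-\mu)$ and $1-\hat p\ge e^{-\Delta}(1-p)$.

In case (a), similarly,
$$\langle g,\bar A'g\rangle\le\omega^2e^{-t+3\Delta}\,m\int p(1-p)g^2\,dF.$$
In case (b), $\langle g,\bar A'g\rangle=m\int g^2dF$, while $\langle g,\bar Ag\rangle\ge ca\int g^2dF$ because $\Delta\le2B$ and $t\le2B+1$. The hypotheses thus give $\bar A'\preceq\rho^2\bar A$ in both cases.

It follows that $\bar\Lambda\succeq\rho(1-\rho)\bar A$. Whatever the dependence between $A$ and $A'$,
$$\mathbb E(\Lambda-\bar\Lambda)^2\preceq2\rho^2\bar A+2\bar A'\preceq\frac{4\rho}{1-\rho}\,\bar\Lambda.$$
Proposition 1 bounds the mean of $\langle f,\Lambda_-f\rangle$ by $\rho\|f\|^2/(1-\rho)$. ∎

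### 3.1 *The pilot estimate*

We need a pilot with small fourth-moment error on an arbitrary landscape. We compare candidates on sets where they disagree, as in Yatracos (1985) and Amortila, Cao and Krishnamurthy (2024), and do so at all scales together.

PROPOSITION 3: Let $\mathcal G$ be a class of log odds bounded by $B$, with log covering numbers $h_k$, and let $K\ge0$ be an integer. From $n$ presences and $n$ background sites one can construct $\hat\eta\in\mathcal G$ such that, for every $F$,
$$\mathbb E\int\delta^4dF\le C\Big\{\inf_{\eta^\circ\in\mathcal G}\int(\eta-\eta^\circ)^2dF+16^{-K}+\frac1n\sum_{k=0}^K4^{-k}(1+h_k)\Big\}.\tag{8}$$
If $\mathcal G$ is regular and $K=n$, then for each $F_0$ we have $n\,\mathbb E\int\delta^4dF\to0$, uniformly over $\eta\in\mathcal G$ and $1/2\le dF/dF_0\le2$.

*Proof.* Put $\epsilon_k=2^{-k}$, and call the presence probabilities arising from $\mathcal G$ candidates. Choose a set $\mathcal N_k$ of at most $e^{h_k}$ functions with values in $[0,1]$, so that each candidate $v$ has an approximant $v_k\in\mathcal N_k$ within $\epsilon_k$ in the uniform norm. Let $\mathcal S_k$ consist of the sets $\{w-w'>8\epsilon_k\}$ with $w,w'\in\mathcal N_k$.

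Write $\hat F_1$ and $\hat F$ for the empirical distributions of the presences and the background. The residual
$$R(w,S)=\pi\hat F_1(S)-\int_Sw\,d\hat F$$
has mean $\bar R(w,S)=\int_S(p-w)\,dF$. Let $\hat p$ be a candidate minimizing $\sum_{k\le K}\epsilon_k^3\Gamma_k(v)$, where
$$\Gamma_k(v)=\max_{S\in\mathcal S_k}\{|R(v_k,S)|-3\epsilon_k\hat F(S)\}_+.$$
The criterion depends on $v$ only through its approximants, so this is a finite minimization. Define
$$Z_k=\max_{w\in\mathcal N_k,\,S\in\mathcal S_k}\big\{|R(w,S)-\bar R(w,S)|+3\epsilon_k|\hat F(S)-F(S)|-\epsilon_kF(S)\big\}_+.$$

Fix a candidate $v$ and put $e=\int(p-v)^2dF$. Since $|x|\le\epsilon_k+x^2/\epsilon_k$, we have $|\bar R(v_k,S)|\le2\epsilon_kF(S)+e/\epsilon_k$. Hence $\Gamma_k(v)\le Z_k+e/\epsilon_k$. Also, for $S\in\mathcal S_k$,
$$|\bar R(\hat p_k,S)|\le\Gamma_k(\hat p)+4\epsilon_kF(S)+Z_k.$$
On each of the two sets $S=\{\pm(\hat p_k-v_k)>8\epsilon_k\}$, the two mean residuals differ by at least $8\epsilon_kF(S)$. Combining these facts gives
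$$\epsilon_kF(|\hat p-v|>10\epsilon_k)\le\Gamma_k(\hat p)+Z_k+e/\epsilon_k.$$

Multiply by $\epsilon_k^3$, sum over $k$, and use the minimizing property of $\hat p$. Decomposing $\int(\hat p-v)^4dF$ into dyadic levels, and noting that $|\delta|\le C|\hat p-p|$ and $\int(p-v)^4dF\le e$, we obtain
$$\int\delta^4dF\le C\Big(e+\epsilon_K^4+\sum_{k\le K}\epsilon_k^3Z_k\Big).\tag{9}$$

By Bernstein's inequality, each of the at most $e^{3h_k}$ terms in $Z_k$ exceeds $t>0$ with probability at most $6\exp[-cn\epsilon_k\{\epsilon_kF(S)+t\}]$. Thus $\mathbb EZ_k\le C(1+h_k)/(n\epsilon_k)$, which proves (8).

For the last claim take $v=p$ and fix $k$. Sets with $F_0(S)=0$ contribute nothing to $Z_k$. The finitely many others have $F(S)$ bounded away from zero, so the same tail bound gives $n\,\mathbb EZ_k\to0$ uniformly. Dominated convergence in (9) finishes the proof. ∎

### 3.2 *Reaching the threshold*

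*Proof of Theorem 1(a).* The condition $p^*<\tau$ gives $\beta<1$ and $\alpha+p^*\beta/(1-\beta)<1-p^*$. We can therefore choose $\kappa>0$ so small that $a=(1-2\kappa)n_p/\pi$ and $b=(1-2\kappa)(n_u-m)$ satisfy
$$\lambda^*:=\lim\frac{m(1/a+p^*/b)}{1-p^*}<1.$$
Fix $T$ and $\rho$ with $\omega^2\lambda^*<\rho^2$. Compute the pilot of Proposition 3 for $\mathcal G=\mathcal E$, using $\lfloor\kappa\min(n_p,n_u-m)\rfloor$ observations from each sample. Apply the efficient version to the rest. The probability of running out of donors tends to zero. Moreover $m\int\delta^4dF\to0$ in probability, uniformly.

Let $\mathcal H_0$ be the closed subspace of vectors representing functions that vanish $F_0$-almost everywhere. Represent $\delta$ by a difference of two vectors in the given relatively compact set, and let $f$ be its projection onto $\mathcal H_0^\perp$. Then $f(x)=\delta(x)$ $F$-almost everywhere, and $f$ lies in a fixed compact subset of $\mathcal H_0^\perp$.

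On that subset the $L^4(F_0)$ norm is continuous and vanishes only at zero. Hence $\|f\|\to0$ in probability, uniformly, and so does $\Delta\le\|f\|$. Proposition 2(a) thus applies with probability tending to one, and $\mathcal R(f)\to0$ in probability. Apply Pinsker's inequality and average over the pilot. ∎

## 4. Examples: smooth models and boosted trees

Both upper bounds in Theorem 2 use the conservative version. We may assume that $n$ is large. Put $n'=\lfloor n/4\rfloor$, use $n'$ observations from each sample for the pilot, and reserve $n'$ of each as possible donors. Take $a=b=n'/2$ and label $m'=\lfloor c_Ba\rfloor$ recipients. At least $n'$ background sites remain unused.

If $m>m'$, the claimed bounds exceed one for suitable $C$. Otherwise, form $\lfloor m'/m\rfloor$ disjoint blocks of $m$ labeled recipients and return one block at random. Relative entropy with respect to a product law is superadditive over blocks and convex. Proposition 2(b) and Pinsker's inequality therefore give
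$$(\text{error})^2\le C\,\frac mn\,\mathbb E\Big[\|f\|^2+n\int(\delta-f)^2dF+n\int\delta^4dF\Big]+Ce^{-cn},\tag{10}$$
where $f$ may depend on the pilot and the feature space.

*Proof of Theorem 2(a).* At level $l\ge0$, partition $[0,1]^d$ into $2^{ld}$ dyadic cubes. Let $\delta^{(l)}$ be the piecewise Taylor approximation to $\delta$ of degree $\lceil s\rceil-1$, and put $\delta^{(-1)}=0$. Since $\eta,\hat\eta\in\mathcal C^s$, we have $\|\delta-\delta^{(l)}\|_\infty\le C2^{-ls}$. On each cube, $\delta^{(l)}-\delta^{(l-1)}$ is thus a polynomial with coefficients $O(2^{-ls})$ in coordinates rescaled to $[0,1]^d$.

Let $\nu$ be the number of monomials, and put $w_l=2^{l(d/2-s)}$ and $S_L=\sum_{l\le L}w_l$. As features take the rescaled monomials on all cubes of levels $l\le L$, multiplied by $\{w_l/(\nu S_L)\}^{1/2}$. Then $\|\phi\|\le1$. The function $\delta^{(L)}$ is represented by a vector $f$ whose level-$l$ part has squared norm at most $Cw_lS_L$. Hence $\|f\|\le CS_L$.

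For Hölder balls, $h_k\le C2^{kd/s}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Choose $2^{Ld}\asymp n$ and $2^K\asymp n^{s/d}$. By (8), the expectation in (10) is at most
$$C\Big(S_L^2+n^{1-2s/d}+\sum_{k\le K}2^{k(d/s-2)}\Big).$$
In the three cases this is $O(1)$, $O(\log^2n)$ and $O(n^{1-2s/d})$. ∎

When $s>d/2$ we may take $L=\infty$. The same expansion represents all of $\mathcal C^s$ by a bounded set of vectors with uniformly small tails, so $\mathcal C^s$ is regular. Finite sums of regular classes are regular, as one sees by taking rescaled direct sums of feature spaces and products of covers. Theorem 1(a) therefore covers sums of Hölder components that each involve at most $k$ covariates and have smoothness above $k/2$.

*Proof of Theorem 2(b).* In each coordinate, form a grid from the value 1 and the values at $n'$ unused background sites. Let $x^+$ be $x$ with every coordinate rounded up to the grid, and put $\eta^+(x)=\eta(x^+)$.

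A fixed split $x^{(l)}\le c$ separates a new site $x$ from $x^+$ only if $x^{(l)}$ is the strict maximum of those among the $n'+1$ sampled values that are at most $c$. By exchangeability this has probability at most $1/(n'+1)$. A tree has fewer than $2^D$ splits, so Minkowski's inequality gives
$$\mathbb E\int(\eta-\eta^+)^2dF\le CW^2/n.\tag{11}$$

Let $\mathcal G=\{\eta^+:\eta\in\mathcal T\}$. Expanding leaf indicators writes each member of $\mathcal G$ as a combination of indicators $\prod_{l\in S}1\{x^{(l)}\le c_l\}$, where $|S|\le D$ and the $c_l$ are grid values. The coefficients have total absolute value at most $4^DW$. There are at most $(n'+2)^d$ such indicators and at most $(n'+1)^d$ grid cells.

We now use Maurey's sampling argument. Sample $CW^2\epsilon^{-2}\log n$ signed indicators with probabilities given by their absolute coefficients divided by $4^DW$, assigning any remaining probability to the zero function. By Hoeffding's inequality and a union bound over cells, the rescaled average is uniformly within $\epsilon$ of the target with positive probability. Counting the possible samples gives $h_k\le CW^24^k\log^2n$. Apply Proposition 3 given the grid, with $K=\lceil\log_2n\rceil$. Together with (11), it yields
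$$n\,\mathbb E\int\delta^4dF\le CW^2\log^3n.$$

In each coordinate, group consecutive grid intervals into dyadic blocks. As features take products of block indicators in at most $D$ distinct coordinates. Each site activates at most $C\log^Dn$ features, and each indicator above is a sum of at most $C\log^Dn$ of them. After scaling so that $\|\phi\|\le1$, the function $\eta^+-\hat\eta$ is represented by a vector $f$ with $\|f\|\le CW\log^Dn$. Since $\delta-f=\eta-\eta^+$, the expectation in (10) is at most $CW^2\log^{2D+1}n$. ∎

## 5. Limits on conversion

*Proof of Theorem 1(b).* For $0<p<1$ consider two positive definite forms in $(g,h)\in\mathbb R^2$:
$$\mathcal I_{\rm PO}=\frac{g^2}\beta+\frac{ph^2}\alpha,\qquad\mathcal I_{\rm PA}=ph^2+\frac{(g-ph)^2}{1-p}.$$
The form $(1-p)(\mathcal I_{\rm PO}-\mathcal I_{\rm PA})$ has matrix
$$\begin{pmatrix}(1-p-\beta)/\beta&p\\p&p(1-p-\alpha)/\alpha\end{pmatrix},$$
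whose determinant is $p(1-p)\{(1-\alpha)(1-\beta)-p\}/(\alpha\beta)$. If $p>\tau$, either this determinant or a diagonal entry is negative. By continuity there are a pair $(g,h)$, a number $\gamma\in(0,1)$ and a relatively open set $O$ with $F_0(O)>0$ such that $\mathcal I_{\rm PO}\le\gamma^2\mathcal I_{\rm PA}$ at $p=p_0(x)$ for all $x\in O$.

Fix $k$. Because $F_0$ is non-atomic, smooth functions supported in $O$ span an infinite-dimensional subspace of $L^2(F_0)$. Choose such functions $\psi=(\psi_1,\dots,\psi_k)^T$, orthonormal in $L^2(\mathcal I_{\rm PA}\,dF_0)$, with $\int\psi\,dF_0=\int\psi p_0\,dF_0=0$. For $t\in\mathbb R^k$ put $\Psi_t=t^T\psi/\sqrt m$ and
$$dF_t=(1+g\Psi_t)\,dF_0,\qquad p_t=p_0\,\frac{1+h\Psi_t}{1+g\Psi_t}.$$
These pairs have prevalence exactly $\pi$. For fixed $t$ they eventually lie in the stated neighborhood.

Relative to $t=0$, a survey observation has density $1+h\Psi_t$ when $y=1$, and $1+(g-p_0h)\Psi_t/(1-p_0)$ when $y=0$. The survey's score $\hat t$ at zero therefore converges in law to $N(t,\mathrm{Id})$ under $t$. The presence-only experiment is locally asymptotically normal, with nonsingular information
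$$\Sigma=\int\psi\psi^T\mathcal I_{\rm PO}\,dF_0\preceq\gamma^2\,\mathrm{Id}.$$

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that in such an experiment any estimators $\tilde t$, possibly randomized, satisfy
$$\sup_{\Theta\text{ finite}}\ \liminf_m\ \max_{t\in\Theta}\ \mathbb P_t(\|\tilde t-t\|^2>x)\ge\mathbb P(\|N(0,\Sigma^{-1})\|^2>x)$$
for every $x>0$. Apply it to $\hat t$ computed from the converted data, with $x=k/\gamma$. The right side is at least $\mathbb P(\chi_k^2>\gamma k)$. For a real survey, the probability of the same event tends to $\mathbb P(\chi_k^2>k/\gamma)$.

The lower limit of the worst-case error is thus at least $\mathbb P(\gamma k<\chi^2_k\le k/\gamma)$. This tends to one as $k\to\infty$. ∎

The remaining bound has a different cause. At fine scales a presence record is evidence that its neighborhood is suitable, but the records give little guidance about where to put an absence.

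*Proof of Theorem 2(c).* Partition $[0,1]^d$ into $K$ equal cubes, with $16n\le K\le Cn$. Let $\chi$ consist of one rescaled copy, in each cube, of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. Give the cubes signs $\sigma\in\{-1,1\}^K$. Write $\sigma(x)$ for the sign at $x$ and $\bar\sigma$ for the average sign. With $\epsilon=c_0K^{-s/d}$ and $e=\epsilon\int\chi$, put
$$p_\sigma(x)=\frac{1+\epsilon\sigma(x)\chi(x)}{2(1+e\bar\sigma)}.$$
Under uniform $F$ the prevalence is $1/2$, and the log odds lies in $\mathcal C^s$ if $c_0$ is small.

Give $\sigma$ the prior proportional to $(1+e\bar\sigma)^n$. Given the presences $x_1,\dots,x_n$, the posterior is proportional to $\prod_j\{1+\epsilon\sigma(x_j)\chi(x_j)\}$, and the background adds no information. The posterior signs are therefore independent, and each is at least as likely to be positive as negative.

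For labeled sites $(u_i,y_i)$ put $S=\sum_{i:y_i=0}\sigma(u_i)$. The output of a conversion is independent of $\sigma$ given the data, and $\operatorname{sign}S$ is odd and nondecreasing in $\sigma$. Comparison with independent fair signs gives
$$\mathbb E\operatorname{sign}S\ge0\quad\text{for every conversion.}\tag{12}$$

In a real survey, given $\sigma$, the number $N$ of absences is Binomial$(m,1/2)$. Their signs are independent with mean
$$2\int\sigma(1-p_\sigma)\,dx=\bar\sigma-\frac{e(1-\bar\sigma^2)}{1+e\bar\sigma}.$$
For small $c_0$, this is at most $-e/2$ whenever $|\bar\sigma|\le e/4$.

By Jensen's inequality, the prior density relative to fair signs is at most $\exp(ne|\bar\sigma|)\le\exp(Ke|\bar\sigma|/16)$. Hence
$$\mathbb P(|\bar\sigma|>e/4)\le\exp(-3Ke^2/64)\,\mathbb E_{\rm fair}\exp(Ke|\bar\sigma|/4)\le2\exp(-Ke^2/64).$$

For $N\ge1$ independent signs with mean $x\in[0,1]$, the sign of their sum has mean
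$$(2k+1)\binom{2k}k4^{-k}\int_0^x(1-t^2)^k\,dt\ \ge\ c\min(1,x\sqrt N),\qquad k=\lfloor(N-1)/2\rfloor.$$
The formula follows by differentiating binomial tails. Since $N\ge m/2$ with probability at least $1/2$, a real survey has
$$\mathbb E\operatorname{sign}S\le-c\min(1,e\sqrt m)+4\exp(-Ke^2/64).$$

Now $e\asymp n^{-s/d}$, and $Ke^2\asymp n^{1-2s/d}$ grows as a power of $n$. The last term is thus negligible for large $n$, uniformly in $m$. The gap between this expectation and (12) is at most twice the prior mean of the error, which proves the claim. ∎

## 6. Conclusions

With random sampling and known prevalence, pseudo-absences can be constructed so that the labeled sample behaves as a survey. Within the models and sample sizes above, any analysis of that sample has nearly the distribution it would have on real presence-absence data. This includes splitting the sample for training and validation. For smooth log odds the attainable survey size is set by the most suitable habitat. For $s<d/2$, a survey of size $m$ at a fixed small error requires of order $m^{d/(2s)}$ records in the worst case.

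The guarantee concerns the distribution of the output. It does not recover the true status of individual sites, and the output should not be combined with the input as though the two were independent. If a different prevalence $\pi'$ is supplied, the data have the same law as for a species with presence probability $(\pi'/\pi)p$. The procedure then simulates a survey of that species, provided it meets the assumptions.

We make no claim of computational efficiency, since our pilot uses an exhaustive search. Proposition 2 accepts any bounded pilot, including an EM fit, but we have not established the required accuracy for that fit. The exact threshold for submodels such as additive models, and the best logarithmic factor for trees, also remain open.
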